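# Learning Mixture Markov Games from Restricted Value Targets: Lower Bounds and the Price of an Exploiter

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-targeted regression uses a transition model only through the value functions it regresses on. In an MDP, the optimal values of the candidate models suffice for $\sqrt T$ regret. For zero-sum kernel mixture Markov games, Li, Zhou, Gu and Jordan instead measure the effective dimension $\Gamma$ and the misspecification over all bounded functions. We study how far this can be relaxed. With the minimax values of the candidate models as targets, the duality-gap regret can be linear. If the values of best responses to equilibrium policies are added, the minimax regret is $\tilde\Theta(\Gamma^{2/3}H^{4/3}T^{2/3})$, and we determine the whole trade-off between the two players' regrets. Both lower bounds persist for ensembles of exponentially many models, while the minimax values of full confidence sets restore $\sqrt T$ regret. We also show that the misspecification term of Li et al. is tight, and that low multi-agent Bellman-Eluder dimension does not imply $\sqrt T$ duality-gap regret.

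## 1 Introduction

A model used for planning need not predict the next state well, provided that it predicts the relevant values. This idea underlies value-aware model learning (Farahmand et al., 2017), value equivalence (Grimm et al., 2020) and MuZero (Schrittwieser et al., 2020). For a single agent it is compatible with exploration: Ayoub et al. (2020) obtain $\sqrt T$ regret by regressing only on optimal value functions of candidate models.

Li et al. (2022) apply value-targeted regression to zero-sum Markov games (MGs) whose transitions lie in a reproducing kernel Hilbert space. Their algorithm plays a coarse correlated equilibrium (CCE) of upper and lower confidence bounds. Over $T$ episodes of horizon $H$, its duality-gap regret is $\tilde O(\Gamma H^2\sqrt T)$, and a Bernstein variant saves $\sqrt H$ in the leading term. Misspecification $\iota$ adds $\tilde O(\sqrt\Gamma H^2\iota T)$. However, $\Gamma$ is a supremum over all bounded targets and $\iota$ is a total variation distance, so neither benefits from the fact that only values are predicted. This leaves a question: *on which value functions must a kernel model be accurate and low-dimensional for self-play to achieve $\sqrt T$ regret?*

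We show that the single-agent answer fails in games, and so does its natural two-player extension. Our contributions are as follows.

(i) If $\Gamma$ is computed on the minimax values of the candidate models, every learner can be forced to have regret $\Omega(HT)$. If best-response values are included, the smaller and larger of the two players' regret bounds, $\rho_1\le\rho_2$, lie on the frontier $\rho_1^2\rho_2=\tilde\Theta(\Gamma^2H^4T^2)$. The lower bounds hold for well-specified games, even when the targets come from ensembles of $\exp(\tilde\Omega(\Gamma))$ models.

(ii) The term $\sqrt\Gamma H^2\iota T$ is optimal up to logarithmic factors. This remains true when the model predicts all minimax values exactly, in which case an MDP would incur no misspecification term.

(iii) The optimistic and pessimistic minimax values of full confidence sets suffice for regret $\tilde O(\Gamma H^{5/2}\sqrt T)$. The model need not be accurate on CCE values.

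(iv) The same trade-off appears under the assumptions of Jin et al. (2022). Their $\sqrt T$ guarantee for one player therefore cannot hold for both players at once.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\operatorname{val}$ for the value of a zero-sum matrix game. The letter $c$ denotes a positive absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $H$ and $T$.

## 2 Related Work

**Value-targeted regression and misspecification.** Zhou et al. (2021) established the rate $\tilde\Theta(dH^{3/2}\sqrt T)$ for linear mixture MDPs. We borrow their hard chain, which has hypercube actions and exit probabilities of order $1/H$. The $\sqrt d$ amplification of misspecification by nearly orthogonal vectors is due to Du et al. (2020) and Lattimore et al. (2020). Our Theorem 3 uses their device, with an error that the value targets cannot detect. Our upper bound uses the layered regression of Zhao et al. (2023), analyzed with the martingale method of Pinelis (1994).

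**Self-play with function approximation.** Xie et al. (2020) introduced CCE planning. Chen et al. (2022) and Li et al. (2027) obtained minimax rates for linear mixture MGs and linear MGs, respectively. These models are exact on all bounded targets, and their lower bounds are of order $\sqrt T$. Jin et al. (2022) and Huang et al. (2022) weaken the assumptions by training one player against an *exploiter*, that is, an estimated best response. Algorithm 1 follows this idea. The regret bound of Jin et al. covers only the trained player, and we know of no earlier proof that this is unavoidable.

The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006) and from explore-then-exploit self-play (Bai and Jin, 2020). Fiegel et al. (2025) prove slow last-iterate rates for players who cannot see each other's actions. Our learner controls both players, may correlate them, and sees every state and action.

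## 3 Preliminaries

We first fix the protocol and then define the classes of targets.

### 3.1 Two-player Markov games

States and actions are finite but arbitrarily numerous, and $z=(x,a,b)$ denotes a state with an action for each player. The rewards $r_h(z)\in[-1,1]$ are known and the transitions $\mathbb P_h(\cdot|z)$ are not. We write $V^*$ for the minimax value, and $V^{\pi,*}$ and $V^{*,\nu}$ for the values of $\pi$ and $\nu$ against best responses.

In episode $t$ the learner sees $x_1^t$ and executes a joint Markov policy with marginals $(\pi^t,\nu^t)$. The regrets of the max-player and the min-player are
$$R_1=\mathbb E\sum_{t=1}^T\big(V_1^*-V_1^{\pi^t,*}\big)(x_1^t),\qquad R_2=\mathbb E\sum_{t=1}^T\big(V_1^{*,\nu^t}-V_1^*\big)(x_1^t).$$
Both are nonnegative, and $R_1+R_2$ is the expected duality-gap regret. Our lower bounds use a fixed initial state, and our upper bounds allow arbitrary ones.

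A CCE of matrices $(\overline Q,\underline Q)$ is a joint distribution $\sigma$, with marginals $(\pi,\nu)$, such that
$$\mathbb E_\sigma\overline Q\ge\max_a\mathbb E_{b\sim\nu}\overline Q(a,b),\qquad \mathbb E_\sigma\underline Q\le\min_b\mathbb E_{a\sim\pi}\underline Q(a,b).$$

### 3.2 Kernel models and value targets

A known feature map $\phi(x'|z)$ takes values in a Hilbert space, which we may take to be the span of the features. Put $\phi_V(z)=\sum_{x'}\phi(x'|z)V(x')$ and assume $\|\phi_V(z)\|\le\|V\|_\infty$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le B$ for which $\mathbb P_\theta(x'|z)=\langle\phi(x'|z),\theta\rangle$ is a transition kernel. A game is *well-specified* if $\mathbb P_h=\mathbb P_{\theta_h^*}$ for some $\theta^*\in\Theta^H$.

**Ensembles.** Let $C_1,\dots,C_H\subseteq\Theta$ be nonempty and compact. Their optimistic model consists of the operators
$$\mathbb T_hV(z)=r_h(z)+\max_{\theta\in C_h}\mathbb P_\theta V(z).$$
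Their pessimistic model uses the minimum. We call either one a *$k$-model* if all $|C_h|\le k$, allowing $k=\infty$. A $1$-model is simply an element of $\Theta^H$.

**Minimax values.** The minimax values of $\mathbb T$ are $V_{H+1}=0$ and $V_h(x)=\operatorname{val}\mathbb T_hV_{h+1}(x,\cdot,\cdot)$. An *equilibrium policy* of $\mathbb T$ plays an optimal strategy in each of these matrix games. Let $\mathcal M_k$ be the set of all minimax values of $k$-models.

**Exploiter values.** Let $\pi$ be any equilibrium policy of a $k$-model, and let $\mathbb T'$ be any $k$-model. Define $U_{H+1}=0$ and
$$U_h(x)=\min_b\mathbb E_{a\sim\pi_h(x)}\mathbb T'_hU_{h+1}(x,a,b).$$
Let $\mathcal E_k$ contain all these functions, together with their analogues for equilibrium policies of the min-player. Taking $\mathbb T'$ to be the model of $\pi$ shows that $\mathcal M_k\subseteq\mathcal E_k$.

**Definition 1.** Let $\mathcal V$ be a class of functions from states to $[-H,H]$. A game is *$\mathcal V$-realizable* if some $\theta^*\in\Theta^H$ satisfies $\mathbb P_hV=\mathbb P_{\theta_h^*}V$ for all $h$ and all $V\in\mathcal V$. The *effective dimension on $\mathcal V$* is
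$$\Gamma_{\mathcal V}=\max\Big\{1,\ \sup\tfrac12\log\det(I+B^2K)\Big\},\qquad K_{ij}=\langle\phi_{V_i}(z_i),\phi_{V_j}(z_j)\rangle,$$
where the supremum is over $V_1,\dots,V_T\in\mathcal V$ and $z_1,\dots,z_T$.

Taking all functions recovers the setting of Li et al. (2022), with regularizer $B^{-2}$. Under $\mathcal M_1$-realizability, backward induction shows that every equilibrium policy of $\theta^*$ is an exact equilibrium policy of the true game. The lower bounds below are therefore about exploration: planning with $\theta^*$ would be perfect.

## 4 Construction

Fix integers $d\ge64$, $T\ge1$ and $1\le k\le\exp(d/16)$, and let $H$ be a positive multiple of $8$. These conventions apply to Theorems 1 and 3.

The construction has parameters $\rho>0$ and $p\in(0,1/H]$. It also uses $N=4T$ unit vectors $\psi_1,\dots,\psi_N\in\mathbb R^m$ whose pairwise inner products are at most $\mu\le1$ in absolute value. Set
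$$\mathcal U=\{\pm d^{-1/2}\}^d,\qquad q=\frac1{4H},\qquad \kappa=\min\Big\{\frac1{16H},\frac d{256\sqrt\rho}\Big\},\qquad \delta=\min\Big\{\frac\rho{HT},\frac{p\kappa}{10^5}\Big\}.$$

**The games.** For $\vartheta\in\mathcal U^H$ and $v\in\{0\}\cup[N]$, the *guarded* game $G_{\vartheta,v}$ has the following states. Rewards not listed are zero.

- **Root $o$.** The episode starts here. The min-player picks a password $w\in[N]$, and the game moves to $c_w$.
- **Gates $c_1,\dots,c_N$ and $f$.** The max-player picks $g\in\{0,1\}$ (guard) and the min-player picks $j\in\{0,1\}$ (enter). The reward is $\delta(j-g)$.
  - If $j=0$, the state is unchanged, except that $c_v$ moves to $f$ with probability $p$. When $v=0$ there is no exception.
  - If $j=1$, the next state is $u$, except that guarding at a gate $c_w$ sends the game to $s_+$. Guarding at $f$ does not stop entry.
- **Arena $u$.** The max-player picks $a\in\mathcal U^k$ and the min-player picks $b\in\mathcal U\cup\{\varnothing\}$. We say that $a$ *blocks* $b$ if $\langle a_i,b\rangle\ge1/2$ for some $i$. Let $\gamma=0$ if $b$ is blocked or equals $\varnothing$, and $\gamma=0.9-\langle b,\vartheta_h\rangle$ otherwise. The game moves to $s_\pm$ with probability $q\pm\kappa\gamma$ and stays with probability $1-2q$.
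- **Sinks $s_\pm$.** These are absorbing, with reward $\pm1$.

In the *locked* variant, $j=1$ at a gate $c_w$ always leads to $s_+$. To obtain state-independent action sets, take products and ignore the irrelevant components.

To learn $\vartheta$, the min-player must enter the arena, which exposes her to the guard. Without learning it, the max-player could stay safe by guarding, were it not for the hidden route to $f$. A small ensemble sees no danger in the arena, so its policies never guard and its targets cannot distinguish $f$ from the other gates.

**The kernel.** For $(\vartheta,\xi)\in\mathbb R^d\times\mathbb R^m$, consider the transitions above with one change: under $j=0$, each $c_w$ moves to $f$ with probability $p(\mu+4\langle\psi_w,\xi\rangle)$. These transitions are affine in $(\vartheta,\xi)$. They define $\phi$ by being written as $\langle\phi,\theta\rangle$ with $\theta=\sqrt2(1,\vartheta,\xi)$.

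If $\|V\|_\infty\le1$, the first coordinate of $\sqrt2\,\phi_V(z)$ lies in $[-1,1]$, and the rest has norm at most $\max\{2\kappa,8p\}\le1$. Hence $\|\phi_V(z)\|\le1$.

We take $B^2=33/8$. Since transition probabilities sum to one, each $\theta\in\Theta$ has first coordinate $\sqrt2$, and so $\|\vartheta\|^2\le17/16$. To $G_{\vartheta,v}$ we associate $\theta_h^*=\sqrt2(1,\vartheta_h,\psi_v/4)\in\Theta$, with $\psi_0=0$. The kernels $\mathbb P_h$ and $\mathbb P_{\theta_h^*}$ differ only in how mass is divided between gates, and
$$\|\mathbb P_h(\cdot|z)-\mathbb P_{\theta_h^*}(\cdot|z)\|_1\le4p\mu.\tag{1}$$

## 5 Main Results

Two lemmas describe the construction. The first says that the targets do not see the password.

**Lemma 1.** Let $\mathcal V=\mathcal E_k$ for the guarded games and $\mathcal V=\mathcal M_k$ for the locked games. Every $G_{\vartheta,v}$ is $\mathcal V$-realizable and has value zero, and $\Gamma_{\mathcal V}=O(d\log(HT))$.

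**Lemma 2.** If a learner has $R_2\le\rho$ on every guarded game $G_{\vartheta,0}$, then it has $R_1\ge2^{-15}p\kappa H^3T$ on some guarded game. Every learner satisfies the same lower bound on some locked game.

**Theorem 1 (Lower bounds).** Each of the following holds for some feature map with $B\le3$ and some family of well-specified games.

(a) $\Gamma_{\mathcal M_k}=O(d\log(HT))$, and every learner has $R_1\ge cHT$ on some game.

(b) For any prescribed $\rho>0$, we have $\Gamma_{\mathcal E_k}=O(d\log(HT))$, and every learner with $R_2\le\rho$ on all games has, on some game,
$$R_1\ge c\min\Big\{HT,\ \frac{dH^2T}{\sqrt\rho}\Big\}.$$

Part (b) is matched by the following algorithm. Each player keeps a confidence set in $\Theta^H$, built from the regressions of Appendix B.

> **Algorithm 1 (Exploiter-VTR).** Input: $\epsilon_1,\epsilon_2\in(0,H]$. In each episode:
>
> 1. In the max-player's set, find the $\theta$ with the largest minimax value $V_1(x_1)$. Let $\pi$ be an equilibrium policy of $\theta$.
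> 2. In the same set, find the $\theta'$ with the smallest exploiter value $U_1(x_1)$ against $\pi$. Let $\tilde\nu$ attain the minima defining $U$, and put $\Delta_1=V_1(x_1)-U_1(x_1)$.
> 3. Compute $\nu,\tilde\pi,\Delta_2$ symmetrically from the min-player's set.
> 4. If $\Delta_1>\epsilon_1$, play $(\pi,\tilde\nu)$ and update the max-player's set with targets $V$ and $U$. Otherwise, if $\Delta_2>\epsilon_2$, play $(\tilde\pi,\nu)$ and update the min-player's set. Otherwise, play $(\pi,\nu)$.

**Theorem 2 (Matching upper bound).** On every $\mathcal E_1$-realizable game, with $\Gamma=\Gamma_{\mathcal E_1}$, Algorithm 1 satisfies
$$R_1\le\epsilon_1T+\tilde O\Big(\frac{\Gamma^2H^3}{\epsilon_1}+\frac{\Gamma^2H^4}{\epsilon_2^2}\Big).$$
The same holds with the indices $1$ and $2$ exchanged.

**Remark 1.** Suppose $\rho_1\le\rho_2\le HT$ and $\rho_1^2\rho_2\ge\Gamma^2H^4T^2$. Then $\epsilon_i=\rho_i/T$ gives $R_i=\tilde O(\rho_i)$ for both players. By Theorem 1(b), the product condition is necessary up to logarithms unless $\rho_1=\Omega(HT)$. In particular, one player can have the single-agent rate $\Gamma H^{3/2}\sqrt T$, but only if the other has regret $\tilde\Omega(HT)$.

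Taking $\rho=(dH^2T)^{2/3}$ and $\epsilon_1=\epsilon_2=\rho/T$ gives the minimax rate.

**Corollary 1 (Duality gap).** For $T\ge d^2H$, the minimax duality-gap regret over $\mathcal E_k$-realizable games with $\Gamma_{\mathcal E_k}=O(d\log(HT))$ is $\tilde\Theta(d^{2/3}H^{4/3}T^{2/3})$.

**Remark 2.** These losses require two players. For an MDP, the targets $\mathcal M_1$ already give $\sqrt T$ regret, as in Ayoub et al. (2020). See the end of Appendix B.

## 6 Misspecification, Full Confidence Sets, and General Function Approximation

Section 6.1 moves the password from the kernel into the misspecification. Section 6.2 gives targets that restore $\sqrt T$ regret. Section 6.3 treats model-free function classes.

### 6.1 Kernel models with misspecification

We say that the misspecification is at most $\iota$ if $\|\mathbb P_h(\cdot|z)-\mathbb P_{\theta_h^*}(\cdot|z)\|_1\le\iota$ for all $h$ and $z$.

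**Theorem 3 (Misspecification).** Let $\iota>0$ and $\alpha=\min\{1,H\iota\sqrt{d/\log(4T)}\}$. Each of the following holds for some feature map of dimension $2d+1$ with $B\le3$ and some family of games with misspecification at most $\iota$.

(a) The games are $\mathcal M_k$-realizable, and every learner has $R_1\ge c\alpha HT$ on one of them.

(b) The games are $\mathcal E_k$-realizable, and every learner has $R_1+R_2\ge c\min\{\alpha HT,(\alpha dH^2T)^{2/3}\}$ on one of them.

**Remark 3.** Here the unrestricted effective dimension is $O(d\log(HT))$. Part (a) therefore matches the term $\sqrt\Gamma H^2\iota T$ of Li et al. (2022, Section 6.2) in every parameter, up to logarithms, whenever that term is below the trivial bound of order $HT$.

### 6.2 Minimax values of full confidence sets

Some bound on $k$ is needed in Theorem 1. To show this, we back up minimax values rather than CCE values. As Li et al. (2027) observe, the safe policies produced by such backups may fail to explore. We restore exploration by playing a CCE wherever its local cost is below a random threshold.

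> **Algorithm 2 (ThresholdCCE-VTR).** Input: $\epsilon\in(0,2H]$. In each episode:
>
> 1. Form the confidence sets $C_h$ of Appendix C. Let $(\overline Q,\overline V)$ and $(\underline Q,\underline V)$ be the action values and minimax values of their optimistic and pessimistic models.
> 2. Let $\sigma_h(x)$ be a CCE of $(\overline Q_h,\underline Q_h)$ at $x$. Put $\chi_h(x)=\mathbb E_{\sigma_h(x)}[\overline Q_h-\underline Q_h]-(\overline V_h-\underline V_h)(x)$.
> 3. Draw $\eta=\min\{2H,\epsilon/\mathsf U\}$ with $\mathsf U$ uniform on $(0,1)$.
> 4. Where $\chi_h(x)\le\eta$, play $\sigma_h(x)$. Elsewhere, play a maximin strategy of $\underline Q_h$ against a minimax strategy of $\overline Q_h$.

**Theorem 4 (Full confidence sets).** On every $\mathcal M_\infty$-realizable game, with $\Gamma=\Gamma_{\mathcal M_\infty}$ and $\epsilon=\min\{2H,\Gamma H^{3/2}/\sqrt T\}$, Algorithm 2 has $R_1+R_2=\tilde O(\Gamma H^{5/2}\sqrt T)$.

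### 6.3 General function approximation

Jin et al. (2022) work with a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of action-value functions. Let $\pi_F$ be a maximin policy of $F\in\mathcal F$, and put
$$\mathcal T_h^\pi F(z)=r_h(z)+\mathbb E_{x'\sim\mathbb P_h(\cdot|z)}\min_b\mathbb E_{a\sim\pi_{h+1}(x')}F_{h+1}(x',a,b).$$
Their *realizability* holds if $\mathcal F$ contains $Q^*$ and every $Q^{\pi_F,*}$. Their *completeness* holds if $\mathcal F$ is closed under the minimax Bellman operator and every $\mathcal T^{\pi_F}$. Their *Bellman-Eluder dimension* is a distributional eluder dimension of the residuals $F'_h-\mathcal T_h^{\pi_F}F'$. We ignore the affine rescaling of rewards that their normalization requires.

**Theorem 5 (Low Bellman-Eluder dimension).** For every $\rho\in[1,T]$ there are a class $\mathcal F$ of size $4$ and a family of games with $H=3$ with the following properties. In every game and for both players, $\mathcal F$ is realizable and complete and has Bellman-Eluder dimension at most $2$. Every learner with $R_2\le\rho$ on all the games has $R_1\ge T/(48\sqrt\rho)$ on one of them.

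**Remark 4.** Taking $\rho=T^{2/3}$ forces duality-gap regret $T^{2/3}/48$. On these games, Theorem 7 of Jin et al. gives $R_1=O(\sqrt{T\log T})$. Any algorithm with that guarantee must have $R_2=\Omega(T/\log T)$ in the worst case.

## 7 Conclusions

The values of candidate models suffice for exploration in an MDP but not in a game. Minimax values can leave the regret linear, exploiter values give order $T^{2/3}$, and the minimax values of full confidence sets give order $\sqrt T$.

Some gaps remain. Algorithm 1 is not computationally efficient. Like the linear mixture lower bounds it builds on, Theorem 1 uses exponentially many actions. We do not know the best power of $H$ in Theorem 4, nor whether Theorem 3(b) is tight for $\alpha<1$.

# Appendix

Appendix A proves the lower bounds for kernel models. Appendices B and C analyze the two algorithms. Appendix D proves Theorem 5.

## A Proof of Results for the Construction

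### A.1 Proof of Lemma 1

Fix a $k$-model. Its minimax values satisfy $V_{h+1}(s_\pm)=\pm(H-h)$. We show by backward induction that they vanish at every other state.

*The arena.* An entry of the step-$h$ matrix is zero if $b$ is blocked or equals $\varnothing$. Otherwise it is $2\kappa(H-h)(0.9-\langle b,\vartheta\rangle)$ for some $\vartheta$ occurring in $C_h$. The action $\varnothing$ shows that the value is at most zero.

Call $b$ *dangerous* for $\vartheta$ if $\langle b,\vartheta\rangle>0.9$. If $b$ and $b'$ are both dangerous for $\vartheta$, then
$$\|b+b'\|^2>1.8^2\cdot\tfrac{16}{17}>3,$$
so $\langle b,b'\rangle>1/2$. The max-player can list one dangerous vector for each member of $C_h$ that has one. This blocks all dangerous vectors, so the value is zero.

*The gates and the root.* At a gate, the entry $(g,j)=(0,0)$ is $0$, the entry $(1,0)$ is $-\delta$, and the entry $(0,1)$ is at least $\delta$. Thus $(0,0)$ is a strict saddle point. The value is zero, and every equilibrium policy plays $g=0$ or $j=0$, respectively. The root then has value zero as well.

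*Exploiter values in the guarded games.* Suppose $U_{h+1}$ equals a constant $\ell$ on the gates. Against $g=0$, the function $U_h$ equals $\min\{\ell,\delta+U_{h+1}(u)\}$ at every gate. Against $j=0$, it equals $\max\{\ell,\ell-\delta\}$ at every gate. By induction, all exploiter values are constant on the gates.

In both variants, then, each $V\in\mathcal V$ is constant on the gates. Since $\mathbb P_h$ and $\mathbb P_{\theta_h^*}$ differ only between gates, the games are $\mathcal V$-realizable and have value zero. The $\xi$-component of $\phi_V(z)$ also vanishes, so these features span at most $d+1$ dimensions. Hence $\Gamma_{\mathcal V}\le\frac{d+1}2\log(1+B^2H^2T)$. ∎

### A.2 Proof of Lemma 2

Draw $\vartheta$ uniformly from $\mathcal U^H$ and run the learner on $G_{\vartheta,0}$. Let $\mathcal O$ be the whole history, including the learner's randomness. Let $n_h$ be the expected number of episodes that are at $u$ at step $h$.

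**Step 1: visits are paid for by the min-player.** In the locked games, $n_h=0$. In the guarded games, let $\tau$ be the first step of episode $t$ at which the min-player enters, with $\tau=\infty$ if she never does. Until then the max-player does not affect the state, so the law of $\tau$ depends only on $\nu^t$.

The episode visits $u$ at most $(H-\tau)_+$ times. Always guarding earns at least $\mathbb E(H-\tau)_+-\delta H$ against $\nu^t$. Since the game has value zero,
$$\sum_hn_h\le\rho+\delta HT\le2\rho.$$
Call a step $h\in(H/2,3H/4]$ *scarce* if $n_h\le16\rho/H$. In either variant there are at least $H/8$ scarce steps.

**Step 2: scarce steps are not learned.** Flipping one coordinate of $\vartheta_h$ changes two transition probabilities at $(h,u)$ by at most $2\kappa/d$ each. Both are at least $q/2$. Bounding KL divergence by $\chi^2$ divergence, each visit contributes at most
$$\frac{2(2\kappa/d)^2}{q/2}=\frac{64H\kappa^2}{d^2}$$
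to the divergence between the two laws of $\mathcal O$.

By convexity, the information in $\mathcal O$ about one coordinate, given all the others, is at most the average of this divergence over $\vartheta$. The coordinates are independent, so for scarce $h$,
$$I(\vartheta_h;\mathcal O)\le\sum_{i=1}^dI(\vartheta_{h,i};\mathcal O\mid\text{all other coordinates})\le\frac{64H\kappa^2n_h}d\le\frac d{64}.$$
By Hoeffding's inequality, a fixed $a$ blocks at most a fraction $k\exp(-d/8)\le\exp(-d/16)$ of $\mathcal U$. Draw $a\sim\pi_h^t(u)$ with fresh randomness. For every $t$ and every scarce $h$, Fano's inequality gives
$$\Pr(a\text{ blocks }\vartheta_h)\le\frac{d/64+\log2}{d/16}\le\frac12.$$

**Step 3: the password is not found.** Draw $v$ uniformly from $[N]$, independently of everything else. Couple the runs on $G_{\vartheta,0}$ and $G_{\vartheta,v}$ so that they agree until password $v$ is played. The first run tries at most $T$ passwords, so the runs differ with probability at most $T/N=1/4$. In the run on $G_{\vartheta,v}$, therefore,
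$$\Pr(a\text{ does not block }\vartheta_h)\ge\tfrac14.\tag{2}$$

**Step 4: the exploit.** Consider the following policy of the min-player. She picks $w=v$ and waits. At step $H/2$ she enters if the state is $f$, and she never enters otherwise. In the arena she plays $b=\vartheta_h$.

There are $H/2-2\ge H/4$ chances to reach $f$, so she enters with probability at least $pH/8$. Given entry, she is still at $u$ at any later step with probability at least $1/2$. Neither probability depends on $\pi^t$.

Leaving $u$ at step $h$ yields total reward $\pm(H-h)$. A visit at step $h$ thus contributes $-\kappa(H-h)/5$ in expectation if $\vartheta_h$ is not blocked, and zero otherwise. The gates contribute at most $\delta$ in total. Keeping only the scarce steps and using (2),
$$\mathbb E\big[-V_1^{\pi^t,*}(o)\big]\ge\frac H8\cdot\frac{pH}8\cdot\frac12\cdot\frac{\kappa H}{20}\cdot\frac14-\delta\ge2^{-15}p\kappa H^3.$$
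Sum over $t$, and choose a pair $(\vartheta,v)$ that attains at least the average. ∎

### A.3 Proof of Theorems 1 and 3

By the definition of $\kappa$,
$$p\kappa H^3T\ge\frac{pH}{256}\min\Big\{HT,\frac{dH^2T}{\sqrt\rho}\Big\}.\tag{3}$$
For locked games we take $\rho=1$, so that the minimum is $HT$.

For Theorem 1, take $p=1/H$, $m=N$, orthonormal $\psi_w$ and $\mu=0$. By (1), the games are well-specified. Lemmas 1 and 2 with (3) give part (a) from the locked games and part (b) from the guarded games.

For Theorem 3, take $m=d$ and $\mu=\min\{1,\sqrt{6\log N/d}\}$. Suitable $\psi_w$ exist. When $\mu<1$, two independent uniform elements of $\mathcal U$ violate the inner-product bound with probability at most $2N^{-3}$, and a union bound applies.

Take $p=\min\{1/H,\iota/(4\mu)\}$. By (1) the misspecification is at most $\iota$, and $pH\ge\alpha/10$. The locked games give part (a). For part (b), use the guarded games with $\rho=(\alpha dH^2T)^{2/3}$. Either $R_2>\rho$ on some game, or Lemma 2 and (3) give $R_1\ge c\min\{\alpha HT,\rho\}$ on some game. ∎

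## B Proof of Results for Exploiter-VTR

### B.1 Layered regression

Put $L=\lceil\log_2(8T)\rceil$ and $\zeta=\log(16HTL^2)$. A regression receives at most $T$ triples $(\mathbf x_t,\hat y_t,y_t)$, each consisting of a feature, a prediction and a label. Let $S=\sum_t(y_t-\hat y_t)^2$ over the triples received so far.

Layer $\ell\in[L]$ stores $(\Lambda_\ell,\mathbf b_\ell)$, initially $(B^{-2}I,0)$. A new triple goes to the first layer with $\|\mathbf x_t\|_{\Lambda_\ell^{-1}}>2^{-\ell}$. With $\omega_t=2^{-\ell}/\|\mathbf x_t\|_{\Lambda_\ell^{-1}}<1$, we add $\omega_t^2\mathbf x_t\mathbf x_t^\top$ to $\Lambda_\ell$ and $\omega_t^2\mathbf x_ty_t$ to $\mathbf b_\ell$. If no layer qualifies, the triple goes to a dummy layer $L+1$.

The confidence set consists of the $\theta$ such that, for all $\ell\in[L]$,
$$\|\theta-\Lambda_\ell^{-1}\mathbf b_\ell\|_{\Lambda_\ell}\le\beta_\ell:=20\,\zeta^{3/2}2^{-\ell}(\sqrt S+H)+1.$$

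**Lemma 3.** Suppose that $\mathbf x_t$, $\hat y_t$ and the decision to submit a triple are predictable. Suppose also that each $\mathbf x_t$ has the form $\phi_V(z)$ with $V\in\mathcal V$, that $|y_t|,|\hat y_t|\le H$, and that $y_t$ has conditional mean $\langle\mathbf x_t,\theta^*\rangle$ with $\|\theta^*\|\le B$.

Then, with probability at least $1-1/(4HT)$, the confidence set always contains $\theta^*$. On this event, if each $\hat y_t$ equals $\langle\mathbf x_t,\theta_t\rangle$ for some $\theta_t$ in the current set, the $n$ submitted triples satisfy
$$\sum_t|\hat y_t-\langle\mathbf x_t,\theta^*\rangle|=\tilde O\big(\Gamma_{\mathcal V}(\sqrt S+H+\sqrt n)\big).$$

*Proof.* Let $\eta_t=y_t-\langle\mathbf x_t,\theta^*\rangle$, and let $\Sigma$ be the running sum of its conditional variances. Fix a layer $\ell$ and put
$$Z=2^\ell\Big\|\sum_{t\text{ in layer }\ell}\omega_t^2\mathbf x_t\eta_t\Big\|_{\Lambda_\ell^{-1}}.$$
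Since $\Lambda_\ell$ increases, an update replaces $Z$ by at most $\|\mathbf u+\eta_t\mathbf v\|$, where $\mathbf u,\mathbf v$ are predictable, $\|\mathbf u\|=Z$ and $\|\mathbf v\|\le1$.

For $s>0$, let $F(\tau)=\cosh\|s\mathbf u+\tau\mathbf v\|$. Differentiating twice and using $\sinh y\le y\cosh y$ gives $F''\le F\le\exp(|\tau|)F(0)$. Thus
$$F(\tau)\le F(0)(1+2\tau^2)+\tau F'(0)\qquad(|\tau|\le1).$$
Taking $\tau=s\eta_t$ shows that $\cosh(sZ)\exp(-2s^2\Sigma)$ is a supermartingale when $s\le1/(2H)$. By Ville's inequality, $Z\le2s\Sigma+\zeta/s$ at all times, except with probability $2\exp(-\zeta)$.

Apply this to every layer and every $s=2^{-i}/H$ with $i\in[L]$. At any time, one such $s$ has $1/s$ between $2(\sqrt\Sigma+H)$ and $4(\sqrt\Sigma+H)$. Therefore $Z\le5\zeta(\sqrt\Sigma+H)$.

Next, $Y_t=(y_t-\hat y_t)^2/(4H^2)$ lies in $[0,1]$, so conditionally on the past, $\mathbb E\exp(-Y_t)\le\exp(-\mathbb EY_t/2)$. Also, $4H^2\,\mathbb EY_t$ is at least the conditional variance of $\eta_t$. Ville's inequality gives $\Sigma\le2S+8H^2\zeta$ at all times, except with probability $\exp(-\zeta)$.

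Together these yield $Z\le20\zeta^{3/2}(\sqrt S+H)$. Since $\|\theta^*-\Lambda_\ell^{-1}\mathbf b_\ell\|_{\Lambda_\ell}\le2^{-\ell}Z+1$, the set contains $\theta^*$. The total failure probability is at most $4L^2\exp(-\zeta)=1/(4HT)$.

For the second claim, each update multiplies $\det\Lambda_\ell$ by $1+4^{-\ell}$, while $\log\det(B^2\Lambda_\ell)\le2\Gamma_{\mathcal V}$. Layer $\ell$ therefore holds at most $\min\{n,4^{\ell+1}\Gamma_{\mathcal V}\}$ triples. This bound holds trivially for layer $L+1$.

A triple in layer $1$ has error at most $2H$. A triple in layer $\ell+1$ had $\|\mathbf x_t\|_{\Lambda_\ell^{-1}}\le2^{-\ell}$, so its error is at most $2^{1-\ell}\beta_\ell$. Each layer thus contributes $O(\zeta^{3/2}\Gamma_{\mathcal V}(\sqrt S+H)+\sqrt{\Gamma_{\mathcal V}n})$. ∎

### B.2 Proof of Theorem 2

The max-player runs two regressions for each $h$. In the episodes in which her set is updated, they receive
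$$\big(\phi_{V_{h+1}}(z_h),\ \mathbb P_{\theta_h}V_{h+1}(z_h),\ V_{h+1}(x_{h+1})\big)$$
and the corresponding triple for $(U,\theta')$. Her set consists of the elements of $\Theta^H$ whose $h$-th component lies in both step-$h$ confidence sets, for every $h$. If it is empty, she uses $\Theta^H$. The min-player is treated symmetrically.

By Lemma 3, with probability at least $1-1/T$ both sets always contain $\theta^*$. Realizability and backward induction show that $\theta^*$ has minimax value $V^*$ and has exploiter value $V^{\pi,*}$ against $\pi$. On this event, therefore, $(V_1^*-V_1^{\pi,*})(x_1)\le\Delta_1$.

Consider an episode in which $(\pi,\tilde\nu)$ is played, and condition on its past. Put
$$e_h=|(\mathbb P_{\theta_h}-\mathbb P_h)V_{h+1}(z_h)|,\qquad e'_h=|(\mathbb P_{\theta'_h}-\mathbb P_h)U_{h+1}(z_h)|.$$
The definitions of $\pi$ and $\tilde\nu$ give
$$V_h(x_h)\le\mathbb E[r_h+V_{h+1}(x_{h+1})+e_h\mid x_h],$$
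$$\big|U_h(x_h)-\mathbb E[r_h+U_{h+1}(x_{h+1})\mid x_h]\big|\le\mathbb E[e'_h\mid x_h].$$
Telescoping yields $\Delta_1\le\mathbb E\sum_h(e_h+e_h')$.

To bound the squared residuals, let $M_h=H+\sum_{i<h}r_i+V_h(x_h)\in[0,2H]$. Its conditional drift is at least $-\mathbb E[e_h\mid x_h]$. Hence
$$\mathbb E\sum_h(M_{h+1}-M_h)^2=\mathbb E[M_{H+1}^2-M_1^2]-2\,\mathbb E\sum_hM_h(M_{h+1}-M_h)\le4H^2+4H\,\mathbb E\sum_he_h.$$
The left side bounds the expected sum of the conditional variances of the labels. Since $e_h^2\le2He_h$, the expected sum of squared residuals is at most $4H^2+6H\,\mathbb E\sum_he_h$. The same argument applies to $(U,e')$.

Let $\bar n_1$ be the expected number of these episodes, and let $X_1$ be the expected total of all their errors $e_h+e_h'$. Then $\epsilon_1\bar n_1\le X_1$. Sum Lemma 3 over the max-player's $2H$ regressions, and apply the Cauchy–Schwarz and Jensen inequalities. The failure event contributes at most $4H^2$, so
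$$X_1=\tilde O\Big(\Gamma\sqrt{H^3\bar n_1+H^2X_1}+\Gamma H^2\Big).\tag{4}$$
Substituting $\bar n_1\le X_1/\epsilon_1$ and using $\epsilon_1\le H$ gives
$$X_1=\tilde O(\Gamma^2H^3/\epsilon_1),\qquad \bar n_1=\tilde O(\Gamma^2H^3/\epsilon_1^2).$$
The same bounds hold for the min-player. The max-player uses $\pi$ except in the min-player's update episodes, each of which costs her at most $2H$. Thus $R_1\le\epsilon_1T+X_1+2H\bar n_2+2H$, and symmetrically for $R_2$. ∎

For an $\mathcal M_1$-realizable MDP, always play $\pi$ and keep only the regressions on $V$. The regret is at most $X_1+2H$, and (4) with $\bar n_1=T$ bounds it by $\tilde O(\Gamma_{\mathcal M_1}H^{3/2}\sqrt T+\Gamma_{\mathcal M_1}^2H^2)$.

## C Proof of Results for ThresholdCCE-VTR

For each $h$, run two ordinary ridge regressions with regularizer $B^{-2}$, on the targets $\overline V_{h+1}$ and $\underline V_{h+1}$ of the past episodes. Let $C_h$ be the intersection of $\Theta$ with the two ellipsoids
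$$\|\theta-\hat\theta\|_\Lambda\le\beta:=H\sqrt{2\Gamma+2\log(2HT)}+1.$$
If this intersection is empty, let $C_h=\Theta$.

We use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11), applied with $H$-sub-Gaussian noise and $\log\det(B^2\Lambda)\le2\Gamma$. First, each ellipsoid contains $\theta_h^*$ at all times with probability at least $1-1/(2HT)$. Second, the features of each regression satisfy $\sum_t\min\{1,\|\mathbf x_t\|^2_{\Lambda_t^{-1}}\}\le4\Gamma$, where $\Lambda_t$ is the matrix before episode $t$.

Fix an episode that starts with every $\theta_h^*$ in its ellipsoids. Put
$$D_h=\overline V_h-\underline V_h\ge0,\qquad w_h=\overline Q_h-\underline Q_h-\mathbb P_hD_{h+1}.$$
By realizability, $w_h$ is the sum of the two nonnegative terms $\overline Q_h-r_h-\mathbb P_h\overline V_{h+1}$ and $r_h+\mathbb P_h\underline V_{h+1}-\underline Q_h$. Each is at most $2\beta\min\{1,\|\mathbf x\|_{\Lambda^{-1}}\}$ for the corresponding regression. Summing over all such episodes,
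$$\sum_{t,h}w_h^t(z_h^t)^2\le64\beta^2H\Gamma.\tag{5}$$

**The duality gap.** The CCE inequalities give $\mathbb E_\sigma\overline Q_h\ge\overline V_h$ and $\mathbb E_\sigma\underline Q_h\le\underline V_h$. These two excesses sum to $\chi_h\in[0,2H]$. In both branches of the algorithm, the executed marginals therefore satisfy
$$\max_a\mathbb E_{b\sim\nu}\overline Q_h\le\overline V_h+\eta,\qquad \min_b\mathbb E_{a\sim\pi}\underline Q_h\ge\underline V_h-\eta.$$
Backward induction gives $V_h^{*,\nu}\le\overline V_h+(H-h+1)\eta$ and $V_h^{\pi,*}\ge\underline V_h-(H-h+1)\eta$. The duality gap is thus at most $D_1(x_1)+2H\eta$, where $\mathbb E\eta=\epsilon(1+\log(2H/\epsilon))$.

**The information gained.** Consider a trajectory that follows $\sigma$ everywhere. Let $W=\sum_hw_h(z_h)$ and $Y=\sum_h\chi_h(x_h)$ along it. The identity $D_h+\chi_h=\mathbb E_\sigma[w_h+\mathbb P_hD_{h+1}]$ telescopes to
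$$M:=\mathbb EW=D_1(x_1)+\mathbb EY.$$
Couple the executed trajectory so that it equals this one whenever $\eta\ge\max_h\chi_h(x_h)$. Given the $\sigma$-trajectory, this event has probability at least $\epsilon/(Y+\epsilon)$.

Let $J$ be the expectation of $\sum_hw_h^2$ along the executed trajectory. Two applications of Cauchy–Schwarz, together with $\mathbb EY\le M$, give
$$J\ge\frac\epsilon H\,\mathbb E\frac{W^2}{Y+\epsilon}\ge\frac\epsilon H\cdot\frac{M^2}{M+\epsilon}\ge\frac\epsilon H(M-\epsilon).$$
Hence $D_1(x_1)\le M\le\epsilon+HJ/\epsilon$. Summing over episodes, using (5), and adding $2H$ for the failure event,
$$R_1+R_2\le T\epsilon+2HT\epsilon\big(1+\log(2H/\epsilon)\big)+\frac{64\beta^2H^2\Gamma}\epsilon+2H.$$
For $\epsilon=\Gamma H^{3/2}/\sqrt T$ this is $\tilde O(\Gamma H^{5/2}\sqrt T)$. If instead $\epsilon=2H$, the trivial bound $2HT$ is already at most $\Gamma H^{5/2}\sqrt T$. ∎

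## D Proof of Results for General Function Approximation

Let $N=8T$, $\kappa=1/(6\sqrt\rho)$ and $\delta=\rho/T$. The games are indexed by $\vartheta\in\{\pm1\}$ and $v\in\{0\}\cup[N]$, and each step has its own states.

1. The min-player picks $w\in[N]$. The reward is zero. The next state is $f$ if $w=v$, and $c$ otherwise.
2. The max-player picks $(a,g)\in\{\pm2\}\times\{0,1\}$ and the min-player picks $b\in\{-1,0,1\}$. The reward is $g(|b|-\delta)$ at $c$ and zero at $f$. The next state is $s_\pm$ with probability $\frac12(1\pm\kappa b(\vartheta-a))\in[\frac14,\frac34]$.
3. The reward at $s_\pm$ is $\pm1$.

**The function class.** The action value at step 2 is
$$Q_\vartheta(x,(a,g),b)=\kappa b(\vartheta-a)+\mathbb 1\{x=c\}\,g(|b|-\delta).$$
Take $\mathcal F_3=\{r_3\}$, $\mathcal F_2=\{Q_{+1},Q_{-1}\}$, and $\mathcal F_1=\{0,-2\kappa\}$, the last consisting of constant functions.

The matrix game $Q_\vartheta$ has value zero at both states. Every maximin strategy has $\mathbb Ea=\vartheta$, and has $g=0$ at $c$. Its worst-case payoff in $Q_{\vartheta'}$ is therefore $-\kappa|\vartheta-\vartheta'|$ at both states. Every minimax strategy has $\mathbb Eb=0$, and has $\mathbb E|b|\le\delta$ at $c$. Its worst-case payoff in $Q_{\vartheta'}$ is zero at both states.

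All backups to step 1 thus lie in $\mathcal F_1$, whatever $v$ is. This proves realizability and completeness for both players.

At each step there are at most two nonzero Bellman residuals. In an eluder sequence, a witness must have root-sum-of-squares at most $\epsilon'$ on the earlier distributions and expectation exceeding $\epsilon'$ in absolute value on the current one. No residual can be a witness twice, so the dimension is at most $2$.

**The lower bound.** First let $v=0$. Playing $g=1$ with $\mathbb Ea=\vartheta$ earns $\Pr_{\nu^t}(b\ne0)-\delta$ against $\nu^t$. The expected number of episodes with $b\ne0$ is therefore at most $\rho+\delta T=2\rho$.

Each such episode contributes at most $\kappa^2/(3/16)\le6\kappa^2$ to the KL divergence between $\vartheta=1$ and $\vartheta=-1$. The other episodes contribute nothing. By Pinsker's inequality, the two laws of the history are within total variation $\kappa\sqrt{6\rho}\le1/2$.

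Let $\bar a_t$ be the mean of $a$ under $\pi_2^t(f)$. For uniform $\vartheta$, it follows that $\Pr(\bar a_t\vartheta\le0)\ge1/4$. Now draw $v$ uniformly from $[N]$. By the coupling in Step 3 of Appendix A.2, this probability remains at least $1/4-T/N=1/8$.

By choosing $w=v$, the min-player holds $\pi^t$ to $-\kappa|\vartheta-\bar a_t|$, which is at most $-\kappa$ on that event. Hence some game has $R_1\ge\kappa T/8=T/(48\sqrt\rho)$. ∎
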